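\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Degraded Broadcast Channel with Causal Side Information, Confidential Messages and Noisy or Rate-Limited Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dai, Vinck, Zhuang and Luo stated a capacity-equivocation region for the finite-alphabet, physically degraded broadcast channel with causal side information at the encoder and noiseless feedback from the stronger receiver. We first remove the assumption that the feedback is noiseless. We determine the region, in single-letter form with bounded auxiliary alphabets, for every memoryless feedback signal that is hidden from the weaker receiver and is conditionally independent of its output given the stronger output. The resulting secrecy capacity can exceed the lower bound of Bassi, Piantanida and Shamai. In the noiseless case, the result corrects the earlier formula, which can fail when there is a common message.

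We then add a secure rate-limited link on which the stronger receiver may send coded feedback. We find the largest equivocation whenever the confidential rate is the highest allowed by the common rate, and hence the least link rate at which secrecy costs no transmission rate. Sending a fresh key on the link can need an arbitrarily large multiple of this rate. If the encoder's observations determine the noise law of the weaker output, we characterize the whole region, with no bound on the number of auxiliary variables. In the remaining cases, our bounds on the equivocation differ by at most a factor of two.
\end{abstract}

\section{Introduction}

Wyner \cite{Wy} measured secrecy by the equivocation of a wiretapper who sees a degraded copy of the legitimate output. Csisz\'ar and K\"orner \cite{CK} added a common message and found all achievable triples of common rate $R_0$, confidential rate $R_1$ and equivocation rate $R_e$.

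Feedback gives the legitimate parties correlated observations, and so it can increase secrecy. Ahlswede and Cai \cite{AC} found the secrecy capacity of the degraded wiretap channel with noiseless output feedback. Ardestanizadeh et al.\ \cite{AFJK} found it for a secure rate-limited link, where it is optimal to ignore the channel output and feed back a fresh key. For noisy feedback, Bassi, Piantanida and Shamai \cite{BPS} gave a general lower bound. It recovers the result of \cite{AC}, and they proved it tight for several models in which the feedback is a source independent of the channel. To our knowledge, the degraded channel with noisy output feedback has remained open, even without side information.

Causal side information at the encoder goes back to Shannon \cite{Sh}, and Steinberg \cite{St} solved the corresponding degraded broadcast channel. Chia and El Gamal \cite{CE} extracted a key from a state known to both legitimate parties. Cohen and Cohen \cite{CC} added a rate-limited link to that model, and a fresh key was again optimal in the degraded case. Han and Sasaki \cite{HS} gave bounds for a state known only to the encoder. Dai, Vinck, Zhuang and Luo \cite{DVZL} combined Steinberg's model with a confidential message. Their one capacity theorem, \cite[Theorem 7]{DVZL}, concerns causal side information and noiseless feedback, and gives the region as
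\begin{equation}\label{old}
R_0\le I(U;Z),\qquad R_1\le I(K;Y|U),\qquad R_e\le\min\{R_1,H(Y|Z)\}.
\end{equation}

In this paper the feedback is imperfect and the state is given only to the encoder. Neither legitimate party then knows what the other has observed. To agree on a key they must communicate, and every bit the encoder spends on this is taken from the message. Theorem \ref{T1} gives the exact tradeoff for noisy feedback. It also shows that $H(Y|Z)$ in (\ref{old}) must be replaced by $H(Y|U,Z)$. Theorems \ref{T2} to \ref{T5} allow a coded link as well, so that the communication can run in both directions.

The proofs draw on earlier ideas. Keys are generated from rate-limited descriptions in \cite{CN}, and from interactive descriptions of Kaspi's type \cite{Ka} in \cite{LCV}. Such descriptions are carried over a wiretap channel in \cite{KDW,PER,BPS}. The use of future channel outputs as an auxiliary variable, to measure the cost of describing past states, is due to Choudhuri, Kim and Mitra \cite{CKM}. The main new step is a converse in which one such variable controls both the lost message rate and the link rate, while its image through the degrading channel controls the equivocation.

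Capital, lower case and calligraphic letters denote random variables, their values and their alphabets. We write $Y_i^j=(Y_i,\dots,Y_j)$, $Y^j=Y_1^j$ and $x^+=\max\{x,0\}$. Logarithms are binary, and $h$ is the binary entropy function.

Section \ref{S2} treats noisy feedback and Section \ref{S3} adds the link. Section \ref{S4} gives two binary examples, and Section \ref{S5} concludes. The theorems are proved in the appendices.

\section{The Model with Noisy Feedback}\label{S2}

The definitions include a link of rate $R_f\ge0$, so that they also serve for Section \ref{S3}. All alphabets are finite.

\begin{definition}[Channels]
The state $V_i$ has law $p_V$ and is independent of the messages and of everything generated before time $i$. Channel 1 is memoryless with law $Q_1(y,f|x,v)$. Receiver 1 observes $Y$, and $F$ is fed back to the encoder. Channel 2 is memoryless with law $Q_2(z|y)$, so that $(X,V,F)\to Y\to Z$. Receiver 2 observes only $Z$. We write $E=(V,F)$ for the encoder's observation.
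\end{definition}

\begin{definition}[Link and channel encoder]
After time $i$, receiver 1 draws $B_i\in\mathcal B_i$ from a law $\beta_i(b_i|y^i,b^{i-1})$ and sends it to the encoder without error. The confidential message $S$ and the common message $T$ are independent and uniform on $\mathcal S$ and $\mathcal T$. With independent private randomness $\Omega$, the encoder sends
\[
X_i=\varphi_i(S,T,\Omega,E^{i-1},B^{i-1},V_i),\qquad 1\le i\le N.
\]
\end{definition}

\begin{definition}[Decoders and achievable triples]
Receiver 1 estimates $(S,T)$ from $(Y^N,B^N)$, and receiver 2 estimates $T$ from $Z^N$. A nonnegative triple $(R_0,R_1,R_e)$ is achievable if, for every $\epsilon>0$, some code has both error probabilities at most $\epsilon$, has $\frac1N\log|\mathcal T|$ and $\frac1N\log|\mathcal S|$ within $\epsilon$ of $R_0$ and $R_1$, and satisfies
\[
\frac1N H(S|Z^N)\ge R_e-\epsilon,\qquad \frac1N\sum_{i=1}^N\log|\mathcal B_i|\le R_f+\epsilon.
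\]
The closed set of achievable triples is denoted by $\mathcal R(R_f)$.
\end{definition}

All the regions below use finite auxiliary variables $U,K,W$ and a function $x(k,v)$, with joint law
\begin{equation}\label{law}
p(u,k)\,p_V(v)\,1\{x=x(k,v)\}\,Q_1(y,f|x,v)\,Q_2(z|y)\,p(w|k,e,y).
\end{equation}
We call $W$ \emph{forward} if $p(w|k,e,y)=p(w|k,e)$, and \emph{backward} if $p(w|k,e,y)=p(w|k,y)$. The following theorem is proved in Appendix \ref{AD}.

\begin{theorem}\label{T1}
The region $\mathcal R(0)$ consists of the nonnegative triples such that $R_e\le R_1$ and
\begin{align*}
R_0&\le I(U;Z),\\
R_1&\le I(K;Y|U)-I(W;V,F|K,Y),\\
R_e&\le I(K,W;Y|U,Z)
\end{align*}
for some law (\ref{law}) with $W$ forward. These triples are achieved without any use of the link.
\end{theorem}

\begin{remark}
Theorem \ref{T1} has the following complements.
\begin{itemize}
\item By Appendix \ref{AC}, it is enough to take
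\begin{equation}\label{card}
|\mathcal U|\le|\mathcal Y|+5,\qquad |\mathcal K|\le(|\mathcal Y|+5)(|\mathcal Y|+3),\qquad |\mathcal W|\le|\mathcal V||\mathcal F||\mathcal Y|+3.
\end{equation}

\item The secrecy capacity $C_s$ is the largest $R$ with $(0,R,R)\in\mathcal R(0)$. Making $U$ constant cannot decrease the last two bounds, so
\begin{equation}\label{Cs}
C_s=\max_{W\text{ forward}}\min\{I(K;Y)-I(W;E|K,Y),\ I(K,W;Y|Z)\}.
\end{equation}

\item For noiseless feedback, $F=Y$, the choice $W=Y$ maximizes the last two bounds together. The region becomes
\begin{equation}\label{new}
R_0\le I(U;Z),\qquad R_1\le I(K;Y|U),\qquad R_e\le\min\{R_1,H(Y|U,Z)\}.
\end{equation}

\item The regions (\ref{old}) and (\ref{new}) agree at $R_0=0$, but (\ref{old}) is too large in general. Let $V$ be constant, let $Y=X$ be binary, and let channel 2 erase with probability $1/2$. Take $K=X$ uniform, and let $U$ be $X$ erased independently with probability $1/2$. Then (\ref{old}) contains $(\frac14,\frac12,\frac12)$. However, (\ref{new}) gives
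\[
R_0+R_e\le\tfrac12I(U;Y)+\tfrac12H(Y|U)\le\tfrac12
\]
for every law. The same bound follows from \cite{CK}, since feedback of $Y=X$ tells the encoder nothing. The discrepancy arises because receiver 2 decodes $T$, which reduces its uncertainty about $Y^N$.
\end{itemize}
\end{remark}

\section{The Model with Noisy Feedback and a Rate-Limited Link}\label{S3}

\subsection{Inner and Outer Bounds}

We call $W$ \emph{interactive} if $W=(W_1,\dots,W_{2r})$ for some finite $r$ and
\begin{equation}\label{inter}
p(w|k,e,y)=\prod_{j=1}^r p(w_{2j-1}|k,y,w^{2j-2})\,p(w_{2j}|k,e,w^{2j-1}).
\end{equation}
Forward and backward variables are special cases. Consider the nonnegative triples with $R_e\le R_1$ and
\begin{align}
R_0&\le I(U;Z),\label{i0}\\
R_1&\le I(K;Y|U)-I(W;E|K,Y),\label{i1}\\
R_f&\ge I(W;Y|K,E),\label{if}\\
R_e&\le I(K,W;Y|U,Z)+R_f-I(W;Y|K,E).\label{ie}
\end{align}
Let $\mathcal R^{(i)}(R_f)$ be the closure of their union over all laws (\ref{law}) with $W$ interactive. The next two theorems are proved in Appendices \ref{AA} and \ref{AB}.

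\begin{theorem}\label{T2}
For every $R_f\ge0$, $\mathcal R^{(i)}(R_f)\subseteq\mathcal R(R_f)$.
\end{theorem}

\begin{theorem}\label{T3}
Every triple in $\mathcal R(R_f)$ has $R_e\le R_1$ and both of the following properties.

(a) It satisfies (\ref{i0})--(\ref{ie}) for some law (\ref{law}) obeying (\ref{card}), where $W$ need not be interactive.

(b) It lies in the set defined like $\mathcal R^{(i)}(R_f)$, but with (\ref{ie}) replaced by
\begin{equation}\label{oe}
R_e\le I(K,W;Y|U,Z)+R_f-I(W;Y|K,E)+I(W;Z|K,E).
\end{equation}
\end{theorem}

Let $\eta\le1$ be the contraction coefficient of channel 2, that is, the least constant such that $I(A;Z)\le\eta I(A;Y)$ for every chain $A\to Y\to Z$.

\begin{corollary}\label{C1}
If $(R_0,R_1,R_e)\in\mathcal R(R_f)$, then $(R_0,R_1,R_e/(1+\eta))\in\mathcal R^{(i)}(R_f)$.
\end{corollary}

\begin{IEEEproof}
By Theorem \ref{T3}(b), it suffices to treat a triple that satisfies (\ref{i0})--(\ref{if}) and (\ref{oe}) with $W$ interactive. Put
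\[
g=I(K;Y|U,Z)+R_f+\big(I(W;Y|K,Z)-I(W;Y|K,E)\big)^+.
\]
Using either $W$ or a constant, the inner bound contains every equivocation rate up to $\min\{R_1,g\}$. Also $R_e\le g+I(W;Z|K,E)\le g+\eta R_f\le(1+\eta)g$.
\end{IEEEproof}

\subsection{Cases in Which the Bounds Meet}

The following two theorems are proved in Appendix \ref{AD}.

\begin{theorem}\label{T4}
Suppose that, for each $(x,v,f)$, the law $Q_2(\cdot|y)$ is the same for all $y$ with $Q_1(y,f|x,v)>0$. Then $\mathcal R(R_f)=\mathcal R^{(i)}(R_f)$ for every $R_f\ge0$.
\end{theorem}

\begin{remark}
The hypothesis holds for noiseless feedback. More generally, it holds if $Y=(Y',Y'')$, where $Y'$ is fed back and is the only input of channel 2. The part $Y''$ may be any private observation of receiver 1, such as a noisy measurement of the state. We give no bound on $r$ in this theorem.
\end{remark}

The next result needs no extra hypothesis on the channels. For $0\le R_0\le\max I(U;Z)$, let
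\[
C_1(R_0)=\max\{I(K;Y|U):I(U;Z)\ge R_0\}.
\]
This is the upper boundary of the capacity region without secrecy \cite{St}. Let $\mathcal P(R_0)$ be the set of laws (\ref{law}) that obey (\ref{card}), attain this maximum, and have $W$ backward.

\begin{theorem}\label{T5}
Let $R_1=C_1(R_0)$ and $0\le R_e\le R_1$. Then $(R_0,R_1,R_e)\in\mathcal R(R_f)$ if and only if some law in $\mathcal P(R_0)$ satisfies
\[
I(W;Y|K,E)\le R_f,\qquad R_e\le R_1+R_f+I(W;E|K)-I(K,W;Z|U).
\]
In particular, the least link rate that allows $R_e=R_1=C_1(R_0)$ is
\begin{equation}\label{Rf}
R_f^*=\min_{\mathcal P(R_0)}\max\{I(W;Y|K,E),\ I(K,W;Z|U)-I(W;E|K)\}.
\end{equation}
\end{theorem}

\begin{remark}
For every law (\ref{law}), $I(W;Y|K,Z)\le I(E;Y|K,Z)+I(W;Y|K,E)$. The right side of (\ref{ie}) is therefore at most $I(K,E;Y|U,Z)+R_f$. If $E$ is a function of $Y$, then $W=E$ attains this value at no cost in (\ref{i1}) or (\ref{if}), and the link carries only a fresh key. At $R_0=0$ this recovers the degraded-channel results of \cite{AFJK} and \cite{CC}. Section \ref{S4} shows that a fresh key need not be optimal when $E$ is not a function of $Y$.
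\end{remark}

\section{Two Binary Examples}\label{S4}

Both examples use the main channel of \cite[Section IV]{DVZL}. Thus $Y=X\oplus V\oplus N_1$, where $V$ is a uniform bit and $N_1$ is Bernoulli($p$) with $0<p<1/2$.

\subsection{Binary Symmetric Feedback}

Let $Z=Y\oplus N_2$ and $F=Y\oplus N_3$. The noises are independent, and $N_2,N_3$ have parameters $q,\theta\in(0,1/2)$. Put
\[
\sigma=h(q)-H(N_1|N_1\oplus N_2,\,N_1\oplus N_3),\qquad \sigma_0=h(q)-H(N_1|N_1\oplus N_2)<\sigma.
\]
For forward $W$,
\[
I(K,W;Y|Z)\le I(X,E;Y|Z)=H(Y|Z)-H(Y|X,E,Z)\le\sigma.
\]
Equality holds for uniform $K$, $X=K\oplus V$ and $W=F$. For this choice the first term in (\ref{Cs}) is $1-h(p)-h(\theta)$. Hence
\[
C_s=\sigma\qquad\text{whenever}\qquad\sigma\le1-h(p)-h(\theta).
\]
For $p=q=\theta=0.05$ this gives $C_s\approx0.244$. The values without feedback and with noiseless feedback are $\sigma_0\approx0.167$ and $h(q)\approx0.286$.

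We now show that the lower bound of \cite[Theorem 1]{BPS} is strictly below $\sigma$. That theorem has no state, so take $V$ constant, which does not affect the calculation above. In our notation, the bound is the larger of two rates $R',R''$, maximized over $p(u,k)p(x|k)p(w|k,x,f)p(w'|w)$. With $c=I(W;X,F|K,Y)$, formulas (13a) and (14) of \cite{BPS} imply
\begin{align*}
R'&\le I(K;Y)-I(K;Z|U)-\max\{I(U;Y),c\}+I(W;Y|K,W',Z),\\
R''&\le\min\{I(W;Y|K,W',Z),\ I(K;Y)\}.
\end{align*}
Here $I(W;Y|K,W',Z)\le I(W;Y|K,Z)$, $I(K,W;Y|Z)\le\sigma$ and $I(K;Y|Z)\le\sigma_0$.

Channel 2 and the channel from $(X,F)$ to $Y$ have positive entries, so their contraction coefficients $\eta$ and $\eta'$ are below one. Thus
\[
c\ge(1-\eta')I(W;X,F|K)\ge(1-\eta')I(W;Y|K,Z).
\]
Also $I(K;Z|U)\ge I(K;Z)-\eta I(U;Y)$. With $\kappa=(1-\eta)(1-\eta')>0$, we obtain
\[
R'\le I(K,W;Y|Z)-(1-\eta)c\le(1-\kappa)\sigma+\kappa\sigma_0<\sigma.
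\]
Finally, $R''\le\sigma-I(K;Y|Z)\le\sigma-(1-\eta)R''$, so $R''\le\sigma/(2-\eta)<\sigma$.

\subsection{Erasure Feedback with a Link}

Now let $Z$ and $F$ be copies of $Y$ erased independently with probabilities $q$ and $\theta$, where $0<\theta<q<1$. Take $R_0=0$ and write $C=C_1(0)=1-h(p)$.

A law in $\mathcal P(0)$ has $H(Y|K)=h(p)$. Hence $K$ determines $X\oplus V$, and $V$ is independent of $(K,Y,F,W)$. With $t=I(W;Y|K)$,
\[
I(W;Y|K,E)=\theta t,\qquad I(W;E|K)=(1-\theta)t,\qquad I(K,W;Z|U)=(1-q)(C+t).
\]
Taking $W$ to be an erased copy of $Y$ gives every $t\in[0,h(p)]$. So (\ref{Rf}) becomes
\begin{align*}
R_f^*&=\min_{0\le t\le h(p)}\max\{\theta t,\ (1-q)C-(q-\theta)t\}\\
&=\max\Big\{\frac\theta q(1-q)C,\ (1-q)C-(q-\theta)h(p)\Big\}.
\end{align*}
The fresh-key scheme corresponds to $t=0$ and needs link rate $(1-q)C$. If $qh(p)\ge(1-q)C$, this is $q/\theta$ times the optimum, and the ratio is unbounded as $\theta\to0$.

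\section{Conclusion}\label{S5}

We have determined the capacity-equivocation region of the physically degraded broadcast channel with causal side information and noisy feedback from channel 1. This extends and corrects the noiseless-feedback theorem of \cite{DVZL}. With an additional secure link of positive rate, the result is exact at the highest confidential rate, and exact everywhere under the hypothesis of Theorem \ref{T4}. For other rates and channels we have not closed the gap left by Corollary \ref{C1}. Noncausal side information is not covered.

\appendices

\section{Proof of Theorem \ref{T2}}\label{AA}

Fix a law (\ref{law}) with $W$ interactive, and a triple with $R_e\le R_1$ that satisfies (\ref{i0})--(\ref{ie}). If $R_1=0$, an ordinary random code on $U$ suffices, since $R_0\le I(U;Z)\le I(U;Y)$. So let $0<2\delta<R_1$, and put
\[
\rho_1=I(W;E|K,Y),\qquad\rho_2=I(W;Y|K,E),\qquad R_d=I(K;Y|U)-\rho_1-R_1\ge0.
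\]
We use a known fact on interactive channel simulation \cite{BR,YGA}. Its short proof is included.

\begin{lemma}\label{L1}
Let $(K^\ell,E^\ell,Y^\ell,Z^\ell)$ be i.i.d. Suppose the encoder holds $(K^\ell,E^\ell)$ and receiver 1 holds $(K^\ell,Y^\ell)$. For large $\ell$ there is a protocol, deterministic given independent shared randomness $\Gamma$, with the following properties.
\begin{itemize}
\item It has $2r$ alternating messages of fixed lengths, the first from receiver 1.
\item The encoder sends at most $\ell(\rho_1+\delta)$ bits, and receiver 1 sends at most $\ell(\rho_2+\delta)$ bits. If $W$ is forward, receiver 1 sends nothing.
\item Both parties output a sequence in $\mathcal W^\ell$. The outputs agree with probability $1-o(1)$. The joint law of either output with the sources is within total variation $o(1)$ of the i.i.d.\ law given by (\ref{law}).
\end{itemize}
\end{lemma}

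\begin{IEEEproof}
By induction and the triangle inequality, it suffices to generate one component $W'$ when both parties hold i.i.d.\ copies of $K'$, which consists of $K$ and the earlier components. Constant components are skipped. By symmetry, assume $W'\to(K',E)\to Y$. Put $a=I(W';E|K')$ and $a'=I(W';Y|K')$, and fix $\gamma>0$.

For each value $\mathbf k'$ of the common sequence, $\Gamma$ lists $\lceil2^{\ell(a+2\gamma)}\rceil$ independent samples from the product law $p(\mathbf w'|\mathbf k')$. Each sample has an independent uniform label of $\lceil\ell(a-a'+4\gamma)\rceil$ bits. Using coins in $\Gamma$, the sender accepts each sample with probability
\[
\min\Big\{1,\ 2^{-\ell(a+\gamma)}\frac{p(\mathbf w'|\mathbf k',\mathbf e)}{p(\mathbf w'|\mathbf k')}\Big\},
\]
and sends the label of the first accepted one. By the law of large numbers, the truncation at one affects a set of probability $o(1)$ under the target law. So some sample is accepted with probability $1-o(1)$, and it has the target law up to total variation $o(1)$.

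The other party looks for a sample with this label and with $p(\mathbf w'|\mathbf k',\mathbf y)/p(\mathbf w'|\mathbf k')\ge2^{\ell(a'-\gamma)}$. The accepted sample passes this ratio test with probability $1-o(1)$. The expected number of samples that pass it is $O(2^{\ell(a-a'+3\gamma)})$, so a wrong one has the same label with probability $o(1)$.

Finally, $a-a'=I(W';E|K',Y)$. By (\ref{inter}) and the chain rule, these rates add up to $\rho_1$ over the encoder's components, and their counterparts add up to $\rho_2$. Take $\gamma$ small.
\end{IEEEproof}

Let $L_1,\dots,L_r$ be the encoder's messages in this protocol, and let $L_{r+1}$ be its output. Since $\Gamma$ is independent of the sources, continuity of entropy gives
\begin{align}
H(L^{r+1}|K^\ell,Z^\ell,\Gamma)&\ge I(L_{r+1};E^\ell,Y^\ell|K^\ell,Z^\ell)\nonumber\\
&\ge\ell I(W;E,Y|K,Z)-o(\ell)=\ell\big(I(W;Y|K,Z)+\rho_1\big)-o(\ell).\label{ent}
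\end{align}

\subsection{Code Construction}

We use $\tau$ blocks of length $n=m\ell$, where $\tau$ and $m$ stay fixed as $\ell\to\infty$. Bold letters denote the sequences of one block. Block $b$ has four independent uniform strings:
\begin{itemize}
\item a common message $T_b$ of $\lfloor n(R_0-\delta)^+\rfloor$ bits;
\item a confidential message $S_b$ of $\lfloor n(R_1-2\delta)\rfloor$ bits;
\item a dummy string $D_b$ of $\lfloor nR_d\rfloor$ bits, drawn by the encoder;
\item a fresh key $G_b$ of $\lfloor n(R_f-\rho_2)\rfloor$ bits, sent by receiver 1 at the end of the block.
\end{itemize}

\emph{Use of the feedback.} The protocol of Lemma \ref{L1} is run on each of the $m$ sub-blocks of block $c$, with independent copies of $\Gamma$, collected in $\Gamma_c$. Let $L_{c,j}$ be the $m$-tuple of the variables $L_j$. For $j\le r$, receiver 1 sends its $j$-th messages on the link at the end of block $c+j-1$, and $L_{c,j}$ travels in block $c+j$. Protocols still running after block $\tau$ are abandoned. The link rate is at most $R_f+\delta$. Define
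\[
J_b=(D_b,\ G_{b-1},\ L_{b-1,1},\ L_{b-2,2},\dots,L_{b-r-1,r+1}),
\]
where variables with a nonpositive block number are constants.

\emph{Codebooks and encoding.} Independently for each block, draw sequences $\mathbf u(t)$ from $p_U^n$. For each $(t,s,j)$, draw $\mathbf k(t,s,j)$ independently from $p_{K|U}^n(\cdot|\mathbf u(t))$. In block $b$ the encoder selects $\mathbf U_b=\mathbf u(T_b)$ and $\mathbf K_b=\mathbf k(T_b,S_b,J_b)$, and sends $x(K_i,V_i)$ letter by letter. The random code $\mathcal C$ consists of the codebooks and all the $\Gamma_c$. It is known to every party.

\emph{Decoding.} Both receivers decode $T_b$ by joint typicality. If no error has occurred, receiver 1 already knows $G_{b-1}$ and $L_{b-r-1,r+1}$. It decodes the rest of $(S_b,J_b)$ by joint typicality, among at most $2^{n(I(K;Y|U)-\delta)}$ candidates. This also gives it $\mathbf K_b$, which the protocol requires.

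\subsection{Proof of Achievability}

Consider an ideal system in which receiver 1 is told $(T_b,S_b,J_b)$ after it has tried to decode block $b$. This index is independent of the codebook of block $b$. Averaged over $\mathcal C$, the letters of each block are therefore i.i.d.\ as in (\ref{law}), and independent of $\Gamma_b$.

By the packing lemma \cite{EK} and Lemma \ref{L1}, the probability of any decoding or protocol error tends to zero. The real and ideal systems coincide until the first error. By Fano's inequality, their equivocations differ by $o(\ell)$. We work in the ideal system from now on.

Fix $b\ge r+2$. Let $P$ consist of $(S^\tau,T^\tau,J^{b-1},\mathbf Z^{b-1})$ and all of $\mathcal C$ except the $\mathbf k$-codewords of block $b$. Given $(P,J_b)$, those codewords are still independent with their original conditional laws. Put
\[
\pi(j)=\Pr\{J_b=j|P\},\qquad\lambda=-\log\pi(J_b),\qquad \xi=\log\frac{p^n_{Z|K}(\mathbf Z_b|\mathbf K_b)}{p^n_{Z|U}(\mathbf Z_b|\mathbf U_b)}.
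\]
Since $\mathbf U_b$ is a function of $(T_b,\mathcal C)$,
\begin{align}
I(S^\tau;\mathbf Z_b|\mathbf Z^{b-1},T^\tau,\mathcal C)
&\le I(S^\tau,J^{b-1};\mathbf Z_b|\mathbf Z^{b-1},T^\tau,\mathcal C)\nonumber\\
&\le\mathbb E\log\frac{\sum_j\pi(j)\,p^n_{Z|K}(\mathbf Z_b|\mathbf k(T_b,S_b,j))}{p^n_{Z|U}(\mathbf Z_b|\mathbf U_b)}\nonumber\\
&\le\mathbb E\log(1+2^{\xi-\lambda})\le1+\mathbb E(\xi-\lambda)^+.\label{leak}
\end{align}
The second step uses nonnegativity of relative entropy. The third is Jensen's inequality over the codewords with $j\ne J_b$, as in \cite{HK}.

We next identify $\lambda$. For each $c<b$, the variable $P$ fixes $\mathbf K_c$, $\mathbf Z_c$ and the $L_{c,j}$ with $c+j<b$. Each $L_{c,j}$ is computed, sub-block by sub-block, from $(\mathbf K_c,\mathbf E_c,\mathbf Y_c,\Gamma_c)$. The conditional law of $(\mathbf E_c,\mathbf Y_c)_{c<b}$ given $P$ is therefore proportional to
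\[
\prod_{c<b}p^n(\mathbf e_c,\mathbf y_c|\mathbf K_c,\mathbf Z_c)\,1\{\text{the }L_{c,j}\text{ with }c+j<b\text{ take their given values}\}.
\]
This is a product over blocks and sub-blocks. The strings $D_b$ and $G_{b-1}$ are independent of all these variables. Consequently
\[
\lambda=\lfloor nR_d\rfloor+\lfloor n(R_f-\rho_2)\rfloor-\sum_{j=1}^{r+1}\log p(L_{b-j,j}\,|\,L_{b-j,1},\dots,L_{b-j,j-1},\mathbf K_{b-j},\mathbf Z_{b-j},\Gamma_{b-j}).
\]

The $j$-th self-information here is a sum of $m$ i.i.d.\ terms with mean $H(L_j|L^{j-1},K^\ell,Z^\ell,\Gamma)$. Each term concerns an alphabet of size at most $2^{c_0\ell}$, for a constant $c_0$, so it exceeds $c_0\ell+t$ with probability at most $2^{-t}$. Hence $\operatorname{Var}\lambda=O(m\ell^2)$, with a constant independent of $m$ and $\tau$. By the chain rule and (\ref{ent}),
\[
\tfrac1n\mathbb E\lambda\ge I(K;Y|U)-R_1+R_f-\rho_2+I(W;Y|K,Z)-o(1).
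\]
Also $\mathbb E\xi=nI(K;Z|U)$ and $\operatorname{Var}\xi=O(n)$. Since
\[
I(K,W;Y|U,Z)=I(K;Y|U)-I(K;Z|U)+I(W;Y|K,Z),
\]
inequality (\ref{ie}) gives $\frac1n\mathbb E(\xi-\lambda)\le R_1-R_e+o(1)$. As $R_1\ge R_e$, the variance bounds give
\[
\tfrac1n\mathbb E(\xi-\lambda)^+\le R_1-R_e+O(m^{-1/2})+o(1).
\]

Each of the first $r+1$ blocks leaks at most $n\log|\mathcal Z|$ bits. Summing (\ref{leak}) over the other blocks yields
\[
\frac1{\tau n}H(S^\tau|\mathbf Z^\tau,T^\tau,\mathcal C)\ge R_e-2\delta-O(m^{-1/2})-O(\tau^{-1})-o(1).
\]
Removing $T^\tau$ from the condition can only increase the left side. Choose $\delta$ small, then $m$ and $\tau$ large, and let $\ell\to\infty$. Codes with error probability above $\epsilon$ have vanishing probability, and the equivocation rate is bounded. So some fixed code meets all the requirements.

\section{Proof of Theorem \ref{T3}}\label{AB}

The inequality $R_e\le R_1$ follows from $H(S|Z^N)\le H(S)$. Take a code that meets the requirements for a given $\epsilon$. Put $M=(S,T,\Omega)$ and
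\begin{align*}
U_i&=(T,Y^{i-1},B^{i-1}),& K_i&=(M,E^{i-1},B^{i-1}),\\
A_i&=(B_i,Y_{i+1},B_{i+1},\dots,Y_N,B_N),& W_i&=Z_{i+1}^N.
\end{align*}
In this appendix, subscripts denote time. We have $X_i=\varphi_i(K_i,V_i)$, and the joint law is
\begin{equation}\label{joint}
p(m)\prod_{i=1}^N\alpha_i(e_i,y_i|k_i)\,\beta_i(b_i|y^i,b^{i-1})\,Q_2(z_i|y_i),
\end{equation}
where $\alpha_i(e,y|k)=p_V(v)Q_1(y,f|\varphi_i(k,v),v)$. It has three properties:

(P1) $(Y^{i-1},Z^{i-1})\to K_i\to(E_i,Y_i,Z_i)$.

(P2) $(M,E^i)\to(Y^i,B^{i-1})\to B_i$.

(P3) Given $Y_i$, the letter $Z_i$ is independent of all the other variables in (\ref{joint}).

\emph{Part i (information at receiver 1).} By (P2) and the chain rule,
\begin{align}
I(M;Y^N,B^N|T)&=\sum_jI(M;Y_j|U_j)\nonumber\\
&=\sum_jI(K_j;Y_j|U_j)-\sum_j\sum_{i<j}I(E_i;Y_j|M,E^{i-1},Y^{j-1},B^{j-1})\nonumber\\
&\overset{(a)}=\sum_i\big[I(K_i;Y_i|U_i)-I(A_i;E_i|K_i,Y^i)\big]\nonumber\\
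&\overset{(b)}\le\sum_i\big[I(K_i;Y_i|U_i)-I(A_i;E_i|K_i,Y_i)\big].\label{p1}
\end{align}
For (a), sum over $j$ first, and note that $I(E_i;B_j|M,E^{i-1},Y^j,B^{j-1})=0$ for $j\ge i$ by (P2). For (b), property (P1) gives $I(A_i;E_i|K_i,Y^i)=I(A_i,Y^{i-1};E_i|K_i,Y_i)$.

\emph{Part ii (the link).} For $j>i$, (P1) gives $I(E_j,Y_j;Y_i|K_j,Y_{i+1}^{j-1})=0$. Expanding in time order, we get
\begin{align}
\sum_iI(A_i;Y_i|K_i,E_i)&\le\sum_iI(A_i,E_{i+1}^N;Y_i|K_i,E_i)\nonumber\\
&=\sum_i\sum_{j\ge i}I(B_j;Y_i|K_j,E_j,Y_{i+1}^j)\nonumber\\
&=\sum_jI(B_j;Y^j|K_j,E_j)\le N(R_f+\epsilon).\label{p2}
\end{align}

\emph{Part iii (information at receiver 2).} Since $K_{i+1}=(K_i,E_i,B_i)$,
\[
H(Z_i^N|K_i)-H(Z_{i+1}^N|K_{i+1})=H(Z_i|K_i)+I(W_i;E_i,B_i|K_i)-I(W_i;Z_i|K_i).
\]
The left sides add up to $H(Z^N|M)$. Moreover $I(W_i;B_i|K_i,E_i)\le\log|\mathcal B_i|$. By (P3),
\begin{equation}\label{hz}
H(Z^N|T)\ge\sum_iH(Z_i|U_i,Z^{i-1})=\sum_iH(Z_i|U_i).
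\end{equation}
By (P1), $H(Z_i|U_i)-H(Z_i|K_i)=I(K_i;Z_i|U_i)$. Therefore
\begin{equation}\label{p3}
I(M;Z^N|T)\ge\sum_i\big[I(K_i;Z_i|U_i)-I(W_i;E_i|K_i)+I(W_i;Z_i|K_i)\big]-N(R_f+\epsilon).
\end{equation}

\emph{Part iv (single letters).} Let $\epsilon'$ denote positive quantities that tend to zero with $\epsilon$. Fano's inequality and (P3) give
\begin{align*}
N(R_0-\epsilon')&\le I(T;Z^N),\\
N(R_1-\epsilon')&\le I(M;Y^N,B^N|T),\\
N(R_e-\epsilon')&\le I(S;Y^N,B^N|Z^N,T)\le I(M;Y^N,B^N|T)-I(M;Z^N|T).
\end{align*}
Let $J$ be an independent uniform time index. Put $U=(J,U_J)$ and $K=(J,K_J)$, and evaluate $A,W,X,E,Y,Z$ at time $J$. From (\ref{p1})--(\ref{p3}),
\begin{align}
R_0&\le I(U;Z)+\epsilon',\nonumber\\
R_1&\le I(K;Y|U)-I(A;E|K,Y)+\epsilon',\nonumber\\
R_f&\ge I(A;Y|K,E)-\epsilon',\nonumber\\
R_e&\le I(K;Y|U,Z)-I(A;E|K,Y)+I(W;E|K)-I(W;Z|K)+R_f+\epsilon'.\label{sl}
\end{align}

By (P1), the variables $(U,K,X,E,Y,Z)$ have a law of the required form. By (P3), we have $(K,E,A,W)\to Y\to Z$ and $W\to(K,A)\to(E,Y,Z)$. No term in (\ref{sl}) contains $U$ together with $A$ or $W$. We may therefore redraw $U$ from $p(u|k)$, independently of the rest given $K$. After this, both $(U,K,W)$ and $(U,K,A)$ obey (\ref{law}).

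For every law (\ref{law}), expanding $I(W;E,Y|K)$ in two ways gives
\begin{equation}\label{id}
I(K;Y|U,Z)-I(W;E|K,Y)+I(W;E|K)-I(W;Z|K)=I(K,W;Y|U,Z)-I(W;Y|K,E).
\end{equation}

\emph{Part v (proof of (a)).} By data processing, all of (\ref{sl}) remains true with $W$ in place of $A$. By (\ref{id}), this is (\ref{i0})--(\ref{ie}) up to $\epsilon'$. Appendix \ref{AC} reduces the alphabets to the sizes (\ref{card}). Such laws form a compact set, so we can let $\epsilon\to0$ along a convergent subsequence.

\emph{Part vi (proof of (b)).} If $R_f=0$, the variable $W$ in (a) is forward by (\ref{if}), and (b) follows. Let $R_f>0$.

We first show that $A$ is interactive. By (\ref{joint}) and (P1), the probability of a prefix of $A_i$ given $(k_i,e_i,y_i)$ is
\[
\Big[\sum_{y^{i-1}}p(y^{i-1}|k_i)\prod_j\beta_j(b_j|y^j,b^{j-1})\Big]\Big[\sum_{e_{i+1},e_{i+2},\dots}\ \prod_j\alpha_j(e_j,y_j|k_j)\Big].
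\]
The first product runs over the $b_j$ in the prefix. The second product and its sum run over the indices of the $y_j$ in the prefix. The first bracket does not involve $e_i$, and the second does not involve $y_i$. Appending a $b_j$ changes only the first bracket, and appending a $y_j$ changes only the second. Ratios of consecutive prefix probabilities thus give (\ref{inter}), after padding with constants.

Next, data processing gives
\begin{align*}
I(W;E|K)-I(W;Z|K)&\le I(W;E|K,Z)\le I(A;E|K,Z)\\
&=I(A;E|K)-I(A;Z|K)+I(A;Z|K,E).
\end{align*}
Insert this in (\ref{sl}) and apply (\ref{id}) to $A$. We obtain (\ref{i0})--(\ref{if}) and (\ref{oe}) for $A$, up to $\epsilon'$.

Finally, let an independent coin, announced in the first component, replace $A$ by a constant with probability $\epsilon'/(R_f+\epsilon')$. Then (\ref{if}) holds exactly. The other bounds change by $O(\epsilon')$, since the terms that are scaled are at most $\log(|\mathcal E||\mathcal Y|)$. If $R_1>0$, lowering each positive coordinate by $O(\epsilon')$ gives a point of the required union. If $R_1=0$, use a constant in place of $A$. Letting $\epsilon\to0$ proves (b).

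\section{Sizes of the Auxiliary Alphabets}\label{AC}

The expressions in (\ref{i0})--(\ref{ie}) are determined by $p_Y$, $H(Y|U)$, $H(Z|U)$ and the averages over $k$ of
\[
H(Y|K=k)+I(W;E|Y,K=k),\qquad H(Y|W,Z,K=k),\qquad I(W;Y|E,K=k).
\]
By Carath\'eodory's theorem, $d$ averages can be preserved by new weights on at most $d+1$ of the original points. We use this three times.

First, reweight $U$, preserving $p_Y$, the two conditional entropies and the three averages. This leaves at most $|\mathcal Y|+5$ values. Second, for each $u$, reweight $p(k|u)$, preserving $p(y|u)$ and the three averages. This leaves at most $|\mathcal Y|+3$ values of $k$ for each $u$. Third, for each $k$, reweight the laws $p(e,y|k,w)$, preserving $p(e,y|k)$ and the entropies $H(E|Y,W)$, $H(Y|E,W)$ and $H(Y|Z,W)$ given $K=k$. This leaves at most $|\mathcal E||\mathcal Y|+3$ values of $w$, which may be relabeled separately for each $k$.

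For every remaining $k$, both $I(W;Y|E,K=k)$ and $I(W;E|Y,K=k)$ are unchanged. So a forward variable stays forward, and a backward variable stays backward.

\section{Proofs of Theorems \ref{T1}, \ref{T4} and \ref{T5}}\label{AD}

\begin{IEEEproof}[Proof of Theorem \ref{T1}]
For $R_f=0$, condition (\ref{if}) says that $W\to(K,E)\to Y$, so $W$ may be taken forward. A forward variable is interactive. Hence Theorem \ref{T2} and Theorem \ref{T3}(a) give the same region, which is the stated one. In the code of Appendix \ref{AA}, the fresh key is then empty and receiver 1 sends no protocol messages.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T4}]
The pair $(K,E)$ determines $(X,V,F)$, and hence the law $Q_2(\cdot|Y)$. So $Z$ is independent of $(Y,W)$ given $(K,E)$, and $I(W;Z|K,E)=0$. Thus (\ref{oe}) coincides with (\ref{ie}), and Theorem \ref{T3}(b) matches Theorem \ref{T2}.
\end{IEEEproof}

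\begin{IEEEproof}[Proof of Theorem \ref{T5}]
For an achievable triple, Theorem \ref{T3}(a) gives a law with $I(U;Z)\ge R_0$ and
\[
C_1(R_0)\le I(K;Y|U)-I(W;E|K,Y)\le C_1(R_0)-I(W;E|K,Y).
\]
Hence $I(W;E|K,Y)=0$ and $I(K;Y|U)=C_1(R_0)$, so the law belongs to $\mathcal P(R_0)$. For such a law, (\ref{id}) turns (\ref{if}) and (\ref{ie}) into the two stated conditions. Conversely, a backward variable is interactive, so these conditions are sufficient by Theorem \ref{T2}. Setting $R_e=R_1$ gives (\ref{Rf}). The minimum is attained because $\mathcal P(R_0)$ is compact.
\end{IEEEproof}

\end{document}
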